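\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,mathtools,enumerate}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}

\newtheorem{assumption}{\textbf{Assumption}}[section]
\newtheorem{definition}{\textbf{Definition}}[section]
\newtheorem{remark}{\textbf{Remark}}[section]
\newtheorem{lemma}{\textbf{Lemma}}[section]
\newtheorem{theorem}{\textbf{Theorem}}[section]
\newtheorem{proposition}{\textbf{Proposition}}[section]
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cx}{\mathbb{C}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\tr}{\mathrm{T}}
\newcommand{\Tc}{T_{\mathrm{c}}}
\newcommand{\Tob}{T_{\mathrm{o}}}
\newcommand{\Kdb}{K_{\mathrm{db}}}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\dens}{dens}
\DeclareMathOperator{\re}{Re}

\title{\LARGE \bf Randomized Feedback Attains the Exact Duration Threshold for Output Regulation Under Oblivious Denial-of-Service Attacks}
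\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chakraborty, Gao, Vamvoudakis and Jiang gave a sufficient condition $T>T^\star$ for output regulation of a single-input discrete-time linear system when denial-of-service (DoS) attacks block both channels for a fraction $1/T$ of the time. We determine the best possible threshold $\Tc$ for an actuator that only holds its last command (through a copy of the exosystem, if the reference is not constant). For $T>\Tc$, randomly drawn linear gains give almost sure exponential regulation under every attack chosen independently of the draws. For $1<T\le\Tc$, one periodic attack defeats all controllers. With constant references, $\Tc=1$ for almost every plant. The same feedback succeeds for every outcome of the draws when $T>n_u+1$, where $n_u$ counts the eigenvalues of modulus at least one, and $n_u+1<T^\star$ always holds. We also find the exact threshold when the plant must be learned from noise-free data during the attack. For constant references it is again $\Tc$.
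\end{abstract}

\section{INTRODUCTION}

Output regulation asks for a controller that tracks references and rejects disturbances produced by an exosystem \cite{huang}. Adaptive dynamic programming makes it possible to learn such a controller from data \cite{gao16}. When the loop is closed over a network, both learning and regulation depend on packets that an attacker may block.

A standard model of denial-of-service (DoS) attacks, due to De Persis and Tesi \cite{depersis}, limits their frequency and limits their duration to an average fraction $1/T$ of the time. Stability tests for a fixed gain under jamming are developed in \cite{cetinkaya}, and learned regulators are analyzed in \cite{gao22}. Any $T>1$ can be handled if the average dwell time between attacks is large enough \cite{gao25,active}. Maximal resilience is also available when a predictor can drive the actuator during the attack, using either a model \cite{feng} or data collected offline \cite{liu}. Recently, \cite{sun} adapted the gain for a known plant to online estimates of the attack parameters, under a sufficient duration bound.

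For discrete-time plants with both channels attacked, a holding actuator and no dwell-time restriction, Chakraborty, Gao, Vamvoudakis and Jiang \cite[Theorem III.1]{source} showed that the error system of the optimal regulator is stable if $T$ exceeds a Lyapunov bound $T^\star$. For their inverted pendulum, $T^\star=6.3487\times10^6$. We keep their assumptions on the plant and the attack, leave the feedback free, and find the exact threshold $\Tc$. It satisfies
\[
1\le\Tc\le n_u+1<T^\star,
\]
where $n_u$ is the number of plant eigenvalues of modulus at least one. One feedback law, which does not use the attack parameters, is exponentially stable with deterministic constants for $T>n_u+1$. It is almost surely exponentially stable for $T>\Tc$ if the attack is \emph{oblivious}, that is, independent of the random draws of the controller. For the pendulum with a small sampling period these thresholds are $3$ and $1$. An example shows that deterministic controllers cannot reach $\Tc$ in general. Finally, we obtain the exact threshold for an unknown plant with noise-free data. No initial stabilizing gain, rank condition or pair of consecutive samples is needed, although the learning algorithm is computationally expensive.

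The arithmetic behind $\Tc$ is not new. Park and Sahai \cite{park1,park2} showed that \emph{eigenvalue cycles}, groups of eigenvalues whose ratios are roots of unity, govern estimation under random and adversarial erasures. Jungers, Kundu and Heemels \cite{jungers} used Skolem's theorem and compactness to decide controllability and stabilizability under data losses. Lemmas~\ref{lem:dens} and~\ref{lem:window} adapt these ideas. However, an estimator only needs to know past losses, and the input in \cite{jungers} may depend on all future losses. Our contribution is that a \emph{causal} controller, even one that starts without a model, can reach the arithmetic limit. Randomization has been used against jammers before, to choose transmission times \cite{kikuchi}. Here the times are fixed and the gain is random.

Section~\ref{sec:prelim} sets up the loop and defines $\Tc$. Section~\ref{sec:res} proves the main theorem, and Section~\ref{sec:learn} treats unknown plants. Examples are worked out in Section~\ref{sec:ex}, and Section~\ref{sec:conc} concludes.

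\textbf{Facts and notations:} $|\cdot|$ is the Euclidean or induced norm, $\#$ is cardinality, $\sigma(\cdot)$ is the spectrum, and $\dagger$ marks the pseudoinverse. The extreme eigenvalues of a symmetric matrix are $\lambda_m$ and $\lambda_M$. Time intervals consist of integers, and $\Z_+=\{0,1,\dots\}$. An \emph{exponential polynomial} is a sequence $f(k)=\sum_ig_i(k)\lambda_i^k$ with polynomials $g_i$ and distinct nonzero bases $\lambda_i\in\Cx$. If $f\neq0$ and all $|\lambda_i|\ge1$, then $f(k)\not\to0$ as $k\to\infty$. The Skolem--Mahler--Lech theorem \cite{lech} gives that a nonzero $f$ has finitely many zeros in $\Z$ if no ratio $\lambda_i/\lambda_j$, $i\ne j$, is a root of unity.

\section{Preliminaries and problem formulation}\label{sec:prelim}

The plant, exosystem and tracking error are
\begin{align}
x_{k+1}&=Ax_k+Bu_k+Dw_k,\nonumber\\
w_{k+1}&=Ew_k,\qquad e_k=Cx_k+Fw_k,\label{eq:plant}
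\end{align}
with $x_k\in\R^n$, $w_k\in\R^q$ and $u_k,e_k\in\R$. The following hypotheses of \cite{source} are in force throughout.

\begin{assumption}\label{as:1}
$(A,B)$ is stabilizable, and $E$ has $q$ distinct eigenvalues, all of modulus one. \hfill$\square$
\end{assumption}

\begin{assumption}\label{as:2}
$\begin{bmatrix}A-\mu I&B\\C&0\end{bmatrix}$ is invertible for every $\mu\in\sigma(E)$. \hfill$\square$
\end{assumption}

The regulator equations $XE=AX+BU+D$, $CX+F=0$ then have a unique solution \cite{huang}. Put $\tilde x_k=x_k-Xw_k$ and $\tilde u_k=u_k-Uw_k$. We say that \emph{regulation} is achieved if $\tilde x_k\to0$. This implies $e_k=C\tilde x_k\to0$.

Let $\chi_k=1$ if the network is available at time $k$, and $\chi_k=0$ otherwise. A time with $\chi_k=1$ is a \emph{reception}. At a reception the controller obtains $(x_k,w_k,e_k)$ and may overwrite the state of the actuator. Nothing is transmitted at other times.

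\begin{definition}\label{def:hold}
The actuator is the \emph{hold}
\begin{equation}
v_k^+=v_k+\chi_kd_k,\quad u_k=Hv_k^+,\quad v_{k+1}=Ev_k^+,\label{eq:hold}
\end{equation}
where $(H,E)$ is observable and $d_k\in\R^q$ is the correction chosen by the controller. The controller knows $v_0$, and hence every $v_k$. For $E=H=1$ this is the zero-order hold. \hfill$\square$
\end{definition}

By observability, $U=HV$ for some polynomial $V$ in $E$. The vector $\xi_k=(\tilde x_k,\,v_k-Vw_k)$ therefore obeys
\begin{gather}
\xi_{k+1}=\mathcal A(\xi_k+\chi_k\mathcal Bd_k),\label{eq:err}\\
\mathcal A=\begin{bmatrix}A&BH\\0&S\end{bmatrix},\qquad\mathcal B=\begin{bmatrix}0\\I_m\end{bmatrix},\nonumber
\end{gather}
with $S=E$ and $m=q$.

\begin{remark}\label{rem:hold}
In the error system of \cite{source}, the signal held during an attack is $\tilde u_k$. Its plant and actuator part is thus \eqref{eq:err} with $S=H=1$ and $m=1$. Holding $\tilde u_k$ is the same as holding $u_k$ only when $Uw_k$ is constant, which is why \eqref{eq:hold} contains a copy of $E$. Everything in Sections~\ref{sec:prelim} and~\ref{sec:res} is proved both for $S=E$ and for $S=H=1$ with arbitrary $E$. \hfill$\square$
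\end{remark}

Let $\Sigma_A=\{\lambda\in\sigma(A):|\lambda|\ge1\}$, let $n_u$ count these eigenvalues with multiplicity, and put $\nu=n_u+m$. Choose a full-rank $\Pi\in\R^{\nu\times(n+m)}$ whose kernel is the stable subspace of $\mathcal A$. Define $\Phi$ by $\Pi\mathcal A=\Phi\Pi$, and let $\Gamma=\Pi\mathcal B$. Then $\sigma(\Phi)=\Sigma_A\cup\sigma(S)$, and $y_k=\Pi\xi_k$ satisfies
\begin{equation}
y_{k+1}=\Phi(y_k+\chi_k\Gamma d_k).\label{eq:y}
\end{equation}

\begin{lemma}\label{lem:ctrb}
The matrix $[\Gamma,\Phi\Gamma,\dots,\Phi^{n_u}\Gamma]$ has rank $\nu$, and there is a gain $\Kdb$ with $(\Phi-\Phi\Gamma\Kdb)^{n_u+1}=0$.
\end{lemma}

\begin{proof}
Suppose $z\Phi=\lambda z$ and $z\Gamma=0$, with $\lambda\in\sigma(\Phi)$. Then $z\Pi=(z_1,0)$ with $z_1A=\lambda z_1$ and $z_1BH=0$. Since $H\neq0$ and $|\lambda|\ge1$, stabilizability gives $z_1=0$, so $z=0$. Thus $(\Phi,\Gamma)$ is controllable. The stable subspace of $\mathcal A$ lies in $\R^n\times\{0\}$, so $\Gamma$ has rank $m$. Each further block $\Phi^i\Gamma$ raises the rank until it reaches $\nu=m+n_u$. Hence $(\Phi,\Phi\Gamma)$ has controllability index at most $n_u+1$, and its Brunovsk\'y form \cite{brunovsky} supplies the deadbeat gain $\Kdb$.
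\end{proof}

A \emph{signal space} is a nonzero finite-dimensional complex space $\mathcal F$ of scalar or vector sequences on $\Z$ that is invariant under the shift $f\mapsto f(\cdot+1)$. Its \emph{modes} are the eigenvalues of the shift on $\mathcal F$, and its elements are exponential polynomials with these bases. Its \emph{period} $p$ is the least common multiple of the orders of those ratios of modes that are roots of unity.

\begin{lemma}\label{lem:dens}
The support of each nonzero $f\in\mathcal F$ is a nonempty union of residue classes modulo $p$, less a finite set. Let $\dens f$ be its density, and put
\[
\tau(\mathcal F)=\max_{0\neq f\in\mathcal F}\frac1{\dens f}\in[1,p].
\]
The maximum is attained by a sequence of the form
\begin{equation}
f(k)=\sum_{\lambda:\ \lambda^p=\mu}a_\lambda\lambda^k,\label{eq:ext}
\end{equation}
where $\lambda$ runs over modes. In particular $f(k+p)=\mu f(k)$.
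\end{lemma}

\begin{proof}
For fixed $r$, each component of $j\mapsto f(r+pj)$ is an exponential polynomial with bases $\lambda^p$. By the choice of $p$, no ratio of two distinct bases is a root of unity. So on each residue class, $f$ vanishes either identically or finitely often. Now take a maximizer. The elements of $\mathcal F$ that vanish on every class on which it vanishes form a nonzero subspace, invariant under the shift by $p$. An eigenvector of that shift in this subspace is again a maximizer. It has the form \eqref{eq:ext} because $s^p-\mu$ has simple roots.
\end{proof}

For a finite set $\Sigma\subset\Cx\setminus\{0\}$, write $\tau(\Sigma)$ for the value of $\tau$ on the span of $\{\lambda^k:\lambda\in\Sigma\}$. It is nondecreasing in $\Sigma$ and is unchanged when all elements are inverted. By \eqref{eq:ext}, a scalar signal space with mode set $\Sigma$ has $\tau(\mathcal F)=\tau(\Sigma)$.

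\begin{definition}
The \emph{critical duration parameter} is
\[
\Tc=\tau(\mathcal F_{\mathrm c}),\qquad\mathcal F_{\mathrm c}=\{k\mapsto z\Phi^{-k}\Gamma:\ z\in\Cx^{1\times\nu}\}.
\]
\end{definition}

By Lemma~\ref{lem:ctrb}, $z$ is determined by its sequence, so the modes of $\mathcal F_{\mathrm c}$ are the reciprocals of $\Sigma_A\cup\sigma(S)$. Once $p$ is known, \eqref{eq:ext} reduces the computation of $\Tc$ to finitely many rank tests.

For comparison, we recall the bound of \cite{source}. Let
\[
\bar A=\begin{bmatrix}A&0\\\mathcal G_2C&E\end{bmatrix},\qquad\bar B=\begin{bmatrix}B\\0\end{bmatrix},
\]
with $(E,\mathcal G_2)$ controllable. Let $P^\star$ and $K^\star$ be the Riccati solution and optimal gain of $(\bar A,\bar B)$ for weights $Q\succ0$ and $1$. Then
\begin{equation}
T^\star=1+\frac{\log(1+\omega_2)}{-\log(1-\omega_1)},\qquad\omega_1=\frac{\lambda_m(Q)}{\lambda_M(P^\star)},\label{eq:Tstar}
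\end{equation}
where $\omega_2$ equals $(1+2|\bar A^\tr P^\star\bar A|^2)/\lambda_m(P^\star)$ plus further nonnegative terms.

\section{Resilience analysis under DoS attacks}\label{sec:res}

An attack is a set $\Lambda_D=\{k\in\Z_+:\chi_k=0\}$. Its complement $\Lambda_N$ is the set of receptions.

\begin{assumption}[DoS duration]\label{as:dos}
For some $\kappa>0$ and $T>1$, and all $k_2>k_1\ge0$,
\[
\#\big(\Lambda_D\cap[k_1,k_2)\big)\le\kappa+\frac{k_2-k_1}{T}.
\]
We write $\mathcal D(\kappa,T)$ for the class of these attacks. \hfill$\square$
\end{assumption}

No frequency bound is imposed. Probabilities refer to the draws of the controller, with the attack held fixed. The attacker may therefore know the plant, the initial state and the control law, but not the draws.

The controller guesses when the next receptions will occur. A \emph{guess} is a finite set $\Omega\subset\{1,2,\dots\}$ of offsets from the present time. Define
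\[
\mathcal V(\Omega)=\sum_{s\in\Omega}\im\Phi^{-s}\Gamma,\qquad K(\Omega)=(R_\Omega\Gamma)^\dagger R_\Omega,
\]
where $\mathcal V(\emptyset)=\{0\}$ and $R_\Omega$ is the orthogonal projector onto $\mathcal V(\Omega)^\perp$. Since $R_\Omega\Gamma(R_\Omega\Gamma)^\dagger$ is the identity on $\im R_\Omega\Gamma$,
\begin{equation}
y\in\im\Gamma+\mathcal V(\Omega)\ \Longrightarrow\ y-\Gamma K(\Omega)y\in\mathcal V(\Omega).\label{eq:step}
\end{equation}
Fix a distribution $\pi$ that gives every guess positive probability and satisfies $\sum_\Omega\pi(\Omega)|K(\Omega)|<\infty$. One choice is $\pi(\Omega)\propto4^{-\max\Omega}/(1+|K(\Omega)|)$, with $\max\emptyset=0$. Draw $\Omega_0,\Omega_1,\dots$ independently from $\pi$, let $\mathcal I=\bigcup_{i\ge0}[4^i,2\cdot4^i)$, and apply $d_k=-K_k\Pi\xi_k$ with
\begin{equation}
K_k=\begin{cases}K(\Omega_k),&k\notin\mathcal I\text{ and }\Omega_k\subseteq[1,k],\\\Kdb,&\text{otherwise.}\end{cases}\label{eq:law}
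\end{equation}
This law does not involve $\kappa$ or $T$.

Let $\Psi(k,j)$ be the closed-loop transition matrix of \eqref{eq:err}. Fix $\rho\in(0,1)$ larger than the modulus of every stable eigenvalue of $A$, and put $M=\sup_k\rho^{-k}|\Psi(k,0)|$. Whenever $M$ is finite,
\begin{equation}
|\xi_k|\le M\rho^k|\xi_0|,\qquad|e_k|\le|C|M\rho^k|\xi_0|\label{eq:bound}
\end{equation}
for all $k$ and all $\xi_0$.

\begin{theorem}\label{th:main}
Under Assumptions~\ref{as:1} and~\ref{as:2}, the error system \eqref{eq:err} has the following properties.
\begin{enumerate}[(i)]
\item If $T>\Tc$ and $\kappa>0$, there are $\theta\in(0,1)$ and $c<\infty$ such that \eqref{eq:law} gives $\Ex M^\theta\le c$ for each fixed attack in $\mathcal D(\kappa,T)$. In particular, $M<\infty$ almost surely.
\item If $T>n_u+1$ and $\kappa>0$, there is $c<\infty$ such that \eqref{eq:law} gives $M\le c$ for all attacks in $\mathcal D(\kappa,T)$ and all outcomes of the draws.
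\item If $1<T\le\Tc$, there are $\kappa$ and a periodic attack in $\mathcal D(\kappa,T)$ such that, for every $\xi_0$ outside a proper subspace, no sequence $(d_k)$ achieves regulation.
\item $1\le\Tc\le n_u+1\le n_u+q<T^\star$ for every choice of $Q$ and $\mathcal G_2$.
\item $\Tc=1$ if no ratio of two distinct elements of $\Sigma_A\cup\sigma(S)$ is a root of unity. For $S=1$ this condition is also necessary, it holds for Lebesgue almost every $A$, and in all cases $\Tc=\tau(\Sigma_A\cup\{1\})$.
\end{enumerate}
\end{theorem}

The proof uses the following lemma, which is needed again in Section~\ref{sec:learn}.

\begin{lemma}\label{lem:window}
Let $\mathcal F$ be a signal space, $T>\tau(\mathcal F)$ and $\kappa>0$. There is an integer $L\ge1$ such that, for every attack in $\mathcal D(\kappa,T)$ and every $f\in\mathcal F$:
\begin{enumerate}[(a)]
\item if $f$ vanishes on $\Lambda_N\cap[t,t+L)$ for some $t\ge0$, then $f=0$;
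\item if all modes have modulus at least one and $f(k)\to0$ along $\Lambda_N$, then $f=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Both $\mathcal F$ and $\mathcal D(\kappa,T)$ are shift invariant, so take $t=0$. Fix an attack. If some $f\ne0$ vanished on all of $\Lambda_N$, then $\Lambda_D$ would have lower density at least $\dens f\ge1/\tau(\mathcal F)>1/T$, which is impossible. The subspaces $\{f:f=0\text{ on }\Lambda_N\cap[0,L)\}$ thus decrease to $\{0\}$, and by finite dimension one of them is $\{0\}$. For a given $L$, this property depends only on $\chi_0,\dots,\chi_{L-1}$, so it defines an open subset of $\{0,1\}^{\Z_+}$. These open sets increase with $L$ and cover the compact set $\mathcal D(\kappa,T)$. Hence one $L$ serves all attacks.

(b) By (a), $g\mapsto\max\{|g(s)|:0\le s<L,\ t+s\in\Lambda_N\}$ is a norm on $\mathcal F$ for each $t$. Only finitely many such norms occur. Applying them to $g=f(\cdot+t)$ gives a constant $c$ with
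\[
|f(t)|\le c\max\{|f(k)|:k\in\Lambda_N\cap[t,t+L)\}
\]
for all $t\ge0$. So $f(t)\to0$, which forces $f=0$.
\end{proof}

\noindent\textit{Proof of Theorem~\ref{th:main}:}
Let $N$ be the first $k$ with $\Pi\Psi(k,0)=0$. From time $N$ on, $d_k=0$ and $\xi_k$ moves freely in $\ker\Pi$. On that subspace $|\mathcal A^j\xi|\le c_0\rho^j|\xi|$ for some $c_0\ge1$. Step $i$ multiplies the norm of the state by at most $g_i=|\mathcal A|(1+|K_i||\Pi|)\ge1$. Hence, when $N$ is finite,
\begin{equation}
M\le c_0\prod_{i<N}(g_i/\rho).\label{eq:M}
\end{equation}

(i) Take $L$ from Lemma~\ref{lem:window} for $\mathcal F_{\mathrm c}$. Let $t_1<\dots<t_r$ be the receptions in a window $[t,t+L)$, and put $\Omega^{(i)}=\{t_j-t_i:i<j\le r\}$. Suppose that $K_{t_i}=K(\Omega^{(i)})$ for all $i$. We claim that $N\le t+L$.

By the lemma, no nonzero row annihilates all the matrices $\Phi^{-t_i}\Gamma$. Therefore $\im\Gamma+\mathcal V(\Omega^{(1)})=\R^\nu$, and this space contains $y_{t_1}$. If $y_{t_i}\in\im\Gamma+\mathcal V(\Omega^{(i)})$ and $i<r$, then \eqref{eq:y} and \eqref{eq:step} give
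\[
y_{t_{i+1}}\in\Phi^{t_{i+1}-t_i}\mathcal V(\Omega^{(i)})=\im\Gamma+\mathcal V(\Omega^{(i+1)}).
\]
Since $\Omega^{(r)}=\emptyset$, one more application of \eqref{eq:step} gives $y_{t_r+1}=0$ for every $\xi_0$. This proves the claim.

Put
\begin{equation}
\delta_0=\min\{\pi(\Omega):\Omega\subseteq[1,L]\},\qquad\delta=\delta_0^L.\label{eq:delta}
\end{equation}
For a window that avoids $\mathcal I$ and starts after $L$, the hypothesis of the claim has probability at least $\delta$. These events are independent for disjoint windows. Given $k\ge8L$, choose $i$ with $4^{i+1}\le k<4^{i+2}$. The interval $[2\cdot4^i,4^{i+1})$ avoids $\mathcal I$, and both its left end and its length exceed $k/8\ge L$. Thus
\[
\Pb(N>k)\le(1-\delta)^{\lfloor k/(8L)\rfloor},
\]
which is also trivially true for $k<8L$. The $g_i$ are independent, and by the choice of $\pi$ their means have a common bound $G$. From \eqref{eq:M} and H\"older's inequality,
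\[
\Ex M^\theta\le c_0^\theta\sum_{k\ge1}(G/\rho)^{k\theta}\,\Pb(N=k)^{1-\theta}.
\]
For small $\theta>0$ we have $(G/\rho)^\theta(1-\delta)^{(1-\theta)/(8L)}<1$. The series then has a finite bound that does not depend on the attack.

(ii) Put $r=n_u+1$. An interval of length $ar$ without $r$ consecutive receptions contains at least $a$ denied instants. Then $a\le\kappa+ar/T$, that is, $a\le\kappa T/(T-r)$. So there is $i$, depending only on $\kappa$, $T$ and $r$, such that $[4^i,2\cdot4^i)$ contains $r$ consecutive receptions. The gain there is $\Kdb$, and Lemma~\ref{lem:ctrb} gives $N\le2\cdot4^i$. Before that time \eqref{eq:law} can select only finitely many gains, so \eqref{eq:M} bounds $M$ by a constant.

(iii) Let $f(k)=z\Phi^{-k}\Gamma$ be a maximizer of the form \eqref{eq:ext}. Then $z\Phi^{-p}=\mu z$ with $|\mu|\le1$, so $z\Phi^{-k}$ is bounded for $k\ge0$. Deny exactly the instants at which $f(k)\ne0$. This attack has period $p$ and density $1/\Tc\le1/T<1$. It lies in $\mathcal D(p,T)$ and leaves infinitely many receptions. Since $\chi_kf(k)=0$, \eqref{eq:y} shows that $z\Phi^{-k}y_k$ is constant for every choice of $(d_k)$. At a reception we also have $z\Phi^{-k}\Pi\mathcal B=0$, and hence
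\[
z\Pi\xi_0=z\Phi^{-k}\Pi\begin{bmatrix}\tilde x_k\\0\end{bmatrix},\qquad k\in\Lambda_N.
\]
If $z\Pi\xi_0\ne0$, then $\tilde x_k$ stays bounded away from zero along $\Lambda_N$.

(iv) By Lemma~\ref{lem:ctrb}, no nonzero element of $\mathcal F_{\mathrm c}$ has $n_u+1$ consecutive zeros. This gives $\Tc\le n_u+1$. For the last inequality, put $A_c=\bar A-\bar BK^\star$. The Riccati equation yields
\[
A_c^\tr P^\star A_c+K^{\star\tr}K^\star=P^\star-Q\preceq(1-\omega_1)P^\star .
\]
Here $\omega_1<1$, since otherwise $A_c$, $K^\star$ and $\bar A$ would all vanish. Let $s_1\ge s_2\ge\cdots$ be the singular values of $(P^\star)^{1/2}\bar A(P^\star)^{-1/2}$. As $\bar A-A_c$ has rank at most one, $s_2^2\le1-\omega_1$. The matrix $\bar A$ has $j=n_u+q$ eigenvalues of modulus at least one. By Weyl's inequality \cite{horn}, the product of their moduli is at most $s_1\cdots s_j$. Consequently
\[
(1-\omega_1)^{-(j-1)}\le s_1^2\le\frac{|\bar A^\tr P^\star\bar A|}{\lambda_m(P^\star)}<1+\omega_2,
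\]
where the last step uses $a\le1+2a^2$. Taking logarithms and using \eqref{eq:Tstar} gives $T^\star>j$.

(v) The stated condition means $p=1$, and then $\Tc=1$. For $S=1$ the space $\mathcal F_{\mathrm c}$ is scalar, so $\Tc=\tau(\Sigma_A\cup\{1\})$. If $\lambda/\lambda'\neq1$ is a root of unity, then $\lambda^k-\lambda'^k$ vanishes on an arithmetic progression, so $\Tc>1$. In that case $\mathrm{diag}(A^j,1)$ has a repeated eigenvalue for some $j\ge1$. This confines $A$ to countably many proper algebraic sets. \hfill$\blacksquare$

The proof drives $y_k$ exactly to zero. Nevertheless, the purely random version of the law tolerates noise and small model errors.

\begin{proposition}\label{prop:robust}
Let $T>\Tc$ and $\kappa>0$, and use $K_k=K(\Omega_k)$ for all $k$. Add to the right side of \eqref{eq:err} a term $\eta_k$, determined by $\Omega_0,\dots,\Omega_k$, with $|\eta_k|\le(1+|K_k|)(\epsilon|\xi_k|+\bar\eta)$. There are $\theta,\gamma\in(0,1)$ and $c,\epsilon_0>0$ such that, for $0\le\epsilon\le\epsilon_0$ and each fixed attack in $\mathcal D(\kappa,T)$,
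\[
\Ex|\xi_k|^\theta\le c\gamma^k|\xi_0|^\theta+c\bar\eta^\theta .
\]
\end{proposition}

\begin{proof}
Every window can now be used in the proof of (i). Starting that proof at time $j$ gives $\Ex|\Psi(k,j)|^\theta\le c_1\rho^{\theta(k-j)}$, uniformly in $j$. We have $\xi_k=\Psi(k,0)\xi_0+\sum_{j<k}\Psi(k,j+1)\eta_j$. Here $\Psi(k,j+1)$ is independent of $\eta_j$, and $K_j$ is independent of $\xi_j$. Put $a_k=\Ex|\xi_k|^\theta$ and $c_2=c_1\Ex(1+|K_0|)^\theta$. Subadditivity of $s\mapsto s^\theta$ gives
\[
a_k\le b_k\coloneqq c_1\rho^{\theta k}a_0+c_2\sum_{j<k}\rho^{\theta(k-1-j)}(\epsilon^\theta a_j+\bar\eta^\theta).
\]
Hence $b_{k+1}\le(\rho^\theta+c_2\epsilon^\theta)b_k+c_2\bar\eta^\theta$. Choose $\epsilon_0$ so that $\gamma=\rho^\theta+c_2\epsilon_0^\theta<1$, and iterate.
\end{proof}

\begin{remark}
Theorem~\ref{th:main} changes the feedback, and makes no new claim about the fixed gain $K^\star$. Optimality in the absence of attacks can still be kept. Run the optimal regulator of \cite{source} until the first denied instant, and then start \eqref{eq:law} with its clock at zero. The state decays exponentially before the switch. Parts (i) and (ii) apply after it, because $\mathcal D(\kappa,T)$ is shift invariant. \hfill$\square$
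\end{remark}

\section{Learning-based design under DoS attacks}\label{sec:learn}

Now $A,B,C,D,F$ are unknown, while $n$, $E$ and the hold \eqref{eq:hold} are known. Thus $S=E$. The data are noise-free. The policy iteration of \cite{source} uses samples at consecutive instants, which an attacker with $T\le2$ can withhold forever. We work instead with the gaps that actually occur.

Let $k'<k$ be successive receptions, with gap $j=k-k'$. By \eqref{eq:plant} and \eqref{eq:hold},
\begin{equation}
(x_k,e_k)=\Theta_j\phi_{k'},\quad\phi_{k'}=(x_{k'},v_{k'}^+,w_{k'})\in\R^{n+2q},\label{eq:reg}
\end{equation}
where $\Theta_j$ depends only on $j$ and the system matrices. Assumption~\ref{as:dos} gives $j\le J\coloneqq1+\lfloor\kappa T/(T-1)\rfloor$.

A \emph{plan} for a reception $t$ and a guess $\Omega$ consists of a model $(\hat A,\hat B,\hat C,\hat D,\hat F)$, a matrix $\hat X$, and corrections $d_{t+s}$ for $s\in\{0\}\cup\Omega$, such that:
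\begin{enumerate}[(P1)]
\item the matrices $\hat\Theta_j$ of the model satisfy \eqref{eq:reg} for all successive receptions $k'<k\le t$;
\item the trajectory $(\hat x_k,\hat e_k)$ of the model from $(x_t,v_t,w_t)$, under these corrections and no others, satisfies $\hat x_k-\hat Xw_k\to0$ and $\hat e_k\to0$.
\end{enumerate}

\begin{remark}\label{rem:plan}
Finding a plan is a finite problem. After the last correction, $(\hat x_k-\hat Xw_k,\hat e_k)$ is the output of an autonomous linear system of order $n+2q$. It tends to zero exactly when a monic Schur polynomial of that degree annihilates it, and this need only be checked at $n+2q$ consecutive instants. So (P1) and (P2) are semialgebraic conditions. Quantifier elimination \cite{basu} decides whether a plan exists and selects one as a semialgebraic, hence measurable, function of the data. \hfill$\square$
\end{remark}

Algorithm~\ref{alg} keeps a consistent model until the data refute it, an idea familiar from unfalsified control \cite{safonov} and consistent model chasing \cite{ho}. It need not identify the plant.

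\begin{algorithm}
\caption{One episode, begun at a reception $t$. The first episode begins at the first reception.}\label{alg}
Draw a guess $\Omega$ from a fixed distribution $\pi$ that gives every guess positive probability\;
If there is no plan for $(t,\Omega)$, set $d_t=0$ and begin a new episode at the next reception\;
Otherwise select a plan. Send its corrections at the scheduled times, and use $d_k=0$ at other receptions\;
Begin a new episode at the first reception $k>t$ at which a scheduled time has already been denied or $(x_k,e_k)\ne(\hat x_k,\hat e_k)$\;
\end{algorithm}

A learner can also be misled by signals that vanish at every reception. This is measured by
\[
\Tob=\max_{\lambda\in\Sigma_A\cup\sigma(E)}\tau\big(\{\lambda\}\cup\sigma(E)\big).
\]

\begin{theorem}\label{th:learn}
Let Assumptions~\ref{as:1} and~\ref{as:2} hold, with the hold \eqref{eq:hold} and noise-free data.
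\begin{enumerate}[(i)]
\item Let $T>\max\{\Tc,\Tob\}$ and $\kappa>0$. For every initial state and each fixed attack in $\mathcal D(\kappa,T)$, Algorithm~\ref{alg} has a finite expected number of episodes. Almost surely, $u_k=Uw_k$ for all large $k$, and $\tilde x_k$ and $e_k$ tend to zero exponentially.
\item Let $1<T\le\max\{\Tc,\Tob\}$. There are $\kappa$ and a periodic attack in $\mathcal D(\kappa,T)$ under which no controller that is not given $(D,F)$ achieves regulation almost surely for all $(D,F)$ and all initial states. This holds even if it knows $A,B,C$ and the attack.
\item If $E=1$, then $\Tob\le\Tc$. The threshold is then the same as for a known plant.
\end{enumerate}
\end{theorem}

\begin{proof}
Call a linear combination of the sequences $\mu^k$, $\mu\in\sigma(E)$, an \emph{exosignal}.

(i) Take $L$ from Lemma~\ref{lem:window} for $\mathcal F_{\mathrm c}$, and define $\delta_0$ by \eqref{eq:delta}. Call an episode begun at $t$ \emph{correct} if its guess is $\{s\in[1,L):t+s\in\Lambda_N\}$. Given the past, each episode is correct with probability at least $\delta_0$. In a correct episode $\im\Gamma+\mathcal V(\Omega)=\R^\nu$, so suitable corrections steer $y_t$ to zero. The true plant with $\hat X=X$ then provides a plan. No scheduled time is denied, so the episode can end only through a wrong prediction.

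Suppose a correct episode ends at $k$. Let $k'$ be the previous reception and $j=k-k'$. The corrections applied so far were the planned ones, and $\hat x_{k'}=x_{k'}$. Hence $(\Theta_j-\hat\Theta_j)\phi_{k'}\ne0$. On the other hand, $\Theta_j-\hat\Theta_j$ annihilates the vector $\phi$ of every earlier gap of length $j$. For gaps before $t$ this is (P1), and for the others it holds because the episode did not end sooner. So $\phi_{k'}$ enlarges the span of those vectors. This happens at most $n+2q$ times for each $j\le J$. There are thus at most $J(n+2q)+1$ correct episodes, and
\[
\delta_0\,\Ex[\text{number of episodes}]\le J(n+2q)+1 .
\]

Almost surely, then, some episode never ends. It has a plan, all its corrections are delivered, and all its predictions at receptions are right. By (P2), $\bar x_k=x_k-\hat Xw_k$ and $e_k$ tend to zero along $\Lambda_N$. After the last correction $u_k$ is an exosignal, and
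\[
\bar x_{k+1}=A\bar x_k+b_k,\quad b_k=Bu_k+(A\hat X+D-\hat XE)w_k,
\]
where $b_k$ is also an exosignal.

Choose a complex basis in which $A$ is lower triangular. For large $k$, each coordinate of $\bar x_k$ is an exponential polynomial. We show by induction on the coordinate that all its bases lie in the open unit disc. Assume this for the earlier coordinates, and let $\lambda$ be the next diagonal entry. The next coordinate is then $f+h$, where $h$ has bases in the open disc and $f$ has bases in $\sigma(E)\cup(\{\lambda\}\cap\Sigma_A)$. Thus $f(k)\to0$ along $\Lambda_N$. If $f\ne0$, its shifts span a scalar signal space with $\tau\le\Tob<T$, contradicting Lemma~\ref{lem:window}(b). This completes the induction, and $\bar x_k\to0$ exponentially.

It follows that the exosignal $b_k$ tends to zero, so it vanishes. The exosignal $(C\hat X+F)w_k=e_k-C\bar x_k$ tends to zero along $\Lambda_N$, so it vanishes by Lemma~\ref{lem:window}(b). Subtracting the regulator equations, we find that $a_k=(\hat X-X)w_k$ satisfies
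\[
a_{k+1}=Aa_k+B\tilde u_k,\qquad Ca_k=0
\]
for large $k$. Both $a_k$ and $\tilde u_k$ are exosignals. Comparing the coefficients of each $\mu^k$ and using Assumption~\ref{as:2} gives $a_k=0$ and $\tilde u_k=0$. Hence $\tilde x_k=\bar x_k$, which proves (i).

(ii) If $T\le\Tc$, apply Theorem~\ref{th:main}(iii). Otherwise $T\le\Tob$. Choose $\lambda$ attaining $\Tob$ and a maximizer $f$ of the form \eqref{eq:ext} for $\{\lambda\}\cup\sigma(E)$. Deny the support of $f$. This is a periodic attack in $\mathcal D(p,T)$. Take $w_0$ cyclic for $E$, so that every scalar exosignal equals $\varphi w_k$ for a complex row $\varphi$. We construct a second plant, marked by primes, that gives the same data under the same inputs.

If $f(k)=\varphi w_k$ is an exosignal, scale it so that $\re f\ne0$, and change only $F$, to $F'=F+\re\varphi$. Then $e_k'-e_k=\re f(k)$. This vanishes on $\Lambda_N$ but does not tend to zero.

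Otherwise $\lambda\in\Sigma_A\setminus\sigma(E)$ and $a_\lambda\ne0$. Choose $b$ with $Ab=\lambda b$ and $\re(a_\lambda b)\ne0$. The sequence $f(k+1)-\lambda f(k)$ is an exosignal $\varphi w_k$. Put $D'=D+\re(b\varphi)$ and $x_0'=x_0+\re(bf(0))$. Then $x_k'-x_k=\re(bf(k))$ for all $k$, which vanishes on $\Lambda_N$. But $\tilde x_k'-\tilde x_k$ is $\re(a_\lambda b\lambda^k)$ plus an exosignal. It does not tend to zero, because $|\lambda|\ge1$ and $\lambda,\bar\lambda\notin\sigma(E)$.

In both cases, for each outcome of its draws, the controller acts identically on the two plants and regulates at most one of them.

(iii) For $E=1$, each set in the definition of $\Tob$ is contained in $\Sigma_A\cup\{1\}$. Now use Theorem~\ref{th:main}(v).
\end{proof}

\begin{remark}
Algorithm~\ref{alg} can run without measuring $w_k$. Generate $r_k=E^kr_0$ with $r_0$ cyclic. Then $w_k=Zr_k$ for some polynomial $Z$ in $E$, and the theorem applies with $r_k$, $DZ$, $FZ$ in place of $w_k$, $D$, $F$. \hfill$\square$
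\end{remark}

\section{Examples and Discussion}\label{sec:ex}

All examples use $E=1$ and the zero-order hold.

\emph{Inverted pendulum on a cart.} Consider the model of \cite{source} with cart mass $m_c$, pendulum mass $m_p$, length $l$, friction $b$, gravity $g$ and sampling period $h$, all positive. Put $\alpha=(m_c+m_p)g/(lm_c)$, $\beta=b/m_c$ and $\gamma=g/l<\alpha$. The eigenvalues of $A$ are $1$ and $1+hs$, where $s$ runs over the roots of
\[
\psi(s)=s(s^2-\alpha)+\beta(s^2-\gamma).
\]
The signs of $\psi$ at $-\sqrt\alpha-\beta$, $-\sqrt\gamma$, $0$ and $+\infty$ are $-,+,-,+$. So $\psi$ has one root $s_+>0$ and two roots in $(-\sqrt\alpha-\beta,0)$. If $h(\sqrt\alpha+\beta)\le2$, then $\Sigma_A=\{1,1+hs_+\}$, and therefore
\[
n_u+1=3,\qquad\Tc=\Tob=1 .
\]
The value $T^\star=6.3487\times10^6$ reported in \cite{source} allows an attack fraction of about $1.6\times10^{-7}$. Theorem~\ref{th:main} allows every fraction below $1/3$ with certainty. It allows every fraction below $1$ almost surely against oblivious attacks, and Theorem~\ref{th:learn} does the same without a model.

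\emph{Plants with eigenvalue cycles.} If $A$ has characteristic polynomial $1+s+\dots+s^n$, then $\Sigma_A\cup\{1\}$ consists of all $(n+1)$th roots of unity. The sum of their $k$th powers is supported on $(n+1)\Z$. Hence $\Tc=n_u+1$, and this bound in Theorem~\ref{th:main}(iv) is attained.

\emph{Randomization is necessary.} Let $n=1$, $A=a<-1$ and $B=C=1$, so that $\Tc=1$ and $n_u+1=2$. Suppose the error state at a reception is $x$ and the input $\tilde u$ is applied. The next two states under this input are $x'=ax+\tilde u$ and $x''=ax'+\tilde u$. Whatever $\tilde u$ is,
\begin{equation}
x=\Big(1-\frac1{|a|}\Big)x'+\frac1{|a|}x''.\label{eq:convex}
\end{equation}
Every attack with a reception at $0$ and all gaps in $\{1,2\}$ lies in $\mathcal D(1,2)$. Given a deterministic causal controller and $\tilde x_0\ne0$, \eqref{eq:convex} lets us choose the gaps one at a time so that $|\tilde x_k|$ never decreases along $\Lambda_N$. This attack can be computed in advance. So no deterministic causal controller handles all attacks with $T\le2$, although \eqref{eq:law} handles every $T>1$ almost surely.

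The same plant shows that Theorem~\ref{th:main}(i) cannot hold in general with $\theta\ge1$, for any causal controller. Choose the gaps independently, equal to $2$ with probability $1/|a|$ and to $1$ otherwise. By \eqref{eq:convex}, $\Ex|\tilde x_{t_i}|\ge|\tilde x_0|$ at the receptions $0=t_0<t_1<\cdots$. A bound $\Ex|\xi_k|\le c\rho^k|\xi_0|$ valid on all of $\mathcal D(1,2)$ would instead give $\Ex|\tilde x_{t_i}|\le c|\xi_0|\sum_{k\ge i}\rho^k\to0$. Large transients under heavy attacks are therefore unavoidable for this plant.

\section{Conclusion and Future Works}\label{sec:conc}

For single-input linear plants with a holding actuator and oblivious attacks, the critical DoS duration parameter is determined by the eigenvalue cycles of the plant and the hold. It is always smaller than the bound of \cite{source}, and for constant references it is generically $1$. Randomized gains achieve regulation for every $T$ above it. For constant references and noise-free data, learning the plant during the attack does not raise it.

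The constants in Theorem~\ref{th:main}(i) may be very poor, and we have not bounded the transient or the running time of Algorithm~\ref{alg}. It remains to find the best exponent $\theta$ for given $(\kappa,T)$, and an efficient learning algorithm that reaches the threshold with noisy data.

\end{document}
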